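# A coupling proof of the excess risk criterion for mechanistic interaction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Berzuini and Dawid (2013) showed that excess risk in observational data implies that one causal factor interferes with another in producing a binary response. Their theorem assumes that the response is a deterministic function of the two factors and a context, that it is monotonic in the first factor within each context, that this factor is dichotomized at its highest level, and that certain conditional independence properties hold. We give a short proof under the same assumptions. Two independent draws from the singly exposed groups turn the excess risk into the mean of one contrast, and any realization at which this contrast is positive exhibits the interference. The same draws give a lower bound on the probability of interference and, when the factors are also conditionally independent and positive monotonic, the superadditivity criterion. An example shows that an exemption from independence that is valid for excess risk is not valid for superadditivity.

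*Keywords*: Causal inference; Coupling; Deep determinism; Excess risk; Interference; Superadditivity.

## 1. INTRODUCTION

Suppose that a disease, $Y$, is influenced by a genotype, $A$, and by an exposure, $B$. We may ask whether there are circumstances in which the genotype decides the outcome at one level of exposure, while another level rules out the disease for every genotype. This would suggest a mechanism shared by the two factors.

Attempts to answer such questions from observed risks go back at least to Rothman (1976). For binary factors, write $R_{ijc}$ for the risk of $Y=1$ among individuals with $A=i$, $B=j$ and covariates $C=c$. The two usual criteria are

$$\text{Excess risk:}\quad R_{11c}-R_{10c}-R_{01c}>0, \tag{1.1}$$

$$\text{Superadditivity:}\quad R_{11c}-R_{10c}-R_{01c}+R_{00c}>0. \tag{1.2}$$

VanderWeele and Robins (2008) justify (1.1) as follows. In the absence of confounding, its left-hand side is the mean of the potential outcome contrast $Y_{11}-Y_{10}-Y_{01}$. This contrast can be positive only for an individual with $Y_{11}=1$ and $Y_{10}=Y_{01}=0$, so such individuals exist. The theory has been extended to three-level exposures by VanderWeele (2010), to dichotomized continuous exposures by VanderWeele *and others* (2011), and to many binary exposures by VanderWeele and Richardson (2012). Probabilistic formulations are given by Ramsahai (2013) and Berzuini and Dawid (2016).

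Our subject is Theorem 4.1 of Berzuini and Dawid (2013), in which $A$ is ordered categorical, $B$ may be continuous, and both are dichotomized. Each risk is then an average over the original levels of the factors, and the binary argument no longer applies as it stands. The proof in the preprint version (Berzuini and Dawid, 2010) deals with this by fixing a context and then searching for suitable levels inside iterated integrals, once for each factor.

We instead choose the levels at random. Take one individual exposed to $B$ alone, and borrow a second value of $B$ from an individual exposed to $A$ alone. From these we can build a member of each of the three groups in (1.1), all with the same context. The binary argument then applies unchanged. That argument is due to VanderWeele and Robins, and coupling is a standard device (Lindvall, 1992). Our contribution is the particular coupling, which delivers the context and all the required levels in one step.

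## 2. DEEP DETERMINISM AND INTERFERENCE

The definitions and conditions in this section and the next are those of Berzuini and Dawid (2013). *Deep determinism* means that there are context variables $V$ and a measurable function $f$, with values in $\{0,1\}$, such that an intervention setting $(A,B)$ to $(a,b)$ results in

$$Y=f(a,b,V). \tag{2.1}$$

**DEFINITION 2.1 (Interference)** Factor $B$ *interferes* with $A$ in producing $Y=1$ if there exist a context $v$, levels $a_1,a_2$ of $A$, and levels $b_1,b_2$ of $B$, such that

$$f(a,b_1,v)=0\ \text{ for every } a,\qquad f(a_1,b_2,v)=0,\qquad f(a_2,b_2,v)=1. \tag{2.2}$$

## 3. ASSUMPTIONS AND TESTING

Let $a^*$ be the highest level of $A$, and let $\alpha$ be the indicator of $A=a^*$. Let $\beta$ be the indicator that $B$, which is ordered categorical or continuous, lies above an arbitrary threshold. The indicator $\sigma_{AB}$ records whether $(A,B)$ is observed or set by intervention (Dawid, 2002). From now on,

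$$R_{ijc}=P(Y=1\mid \alpha=i,\ \beta=j,\ C=c)$$

in the observational regime.

**CONDITION 3.1 (Structural conditions)**

1. $Y$ is binary and $A$ is ordered categorical.
2. Equation (2.1) holds with $V=(W,U)$, where $W$ is observed and $U$ is not.
3. In each context $(w,u)$, the map $a\mapsto f(a,b,w,u)$ is non-decreasing for every $b$, or is non-increasing for every $b$. The direction may vary with the context.

**CONDITION 3.2 (Causal conditions)** The observed variables $C$ include $W$, and:

1. $Y\perp\!\!\!\perp\sigma_{AB}\mid(A,B,W,U)$;
2. $U\perp\!\!\!\perp(A,B,\sigma_{AB})\mid C$;
3. either $A\perp\!\!\!\perp B\mid(C,\sigma_{AB})$, or $\beta=1$ corresponds to a single value of $B$.

**THEOREM 3.1 (Berzuini and Dawid, 2013, Theorem 4.1)** Under Conditions 3.1 and 3.2, if the excess risk inequality (1.1) holds in some stratum $C=c$, then $B$ interferes with $A$ in producing $Y=1$.

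The stratum fixes the value $w$ of $W$, and we write $g(a,b,u)=f(a,b,w,u)$. By *cell $ij$* we mean the observational distribution of $(A,B,U)$ given $\alpha=i$, $\beta=j$ and $C=c$. Condition 3.2(1) carries (2.1) over to the observational regime, so $R_{ijc}$ is the mean of $g$ in cell $ij$. As usual, the conditions are understood to hold in the chosen stratum, and each cell whose risk is used has positive probability there.

*Proof.* Draw $(A_1,B_2,U)$ from cell 01 and, independently, draw $B_1$ from the distribution of $B$ in cell 10. Then

$$(a^*,B_2,U)\sim\text{cell }11,\qquad (a^*,B_1,U)\sim\text{cell }10,\qquad (A_1,B_2,U)\sim\text{cell }01. \tag{3.1}$$

Indeed, $U$ is independent of $(A,B)$ in every cell and has the same distribution in all of them, by Condition 3.2(2); $A=a^*$ in cells 11 and 10; and $B$ has the same distribution in cells 01 and 11, under either alternative of Condition 3.2(3). Hence

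$$E\{g(a^*,B_2,U)-g(a^*,B_1,U)-g(A_1,B_2,U)\}=R_{11c}-R_{10c}-R_{01c}>0. \tag{3.2}$$

The contrast in braces is therefore positive at some realization $(a_1,b_1,b_2,u)$. Since $g$ takes only the values 0 and 1,

$$g(a^*,b_2,u)=1,\qquad g(a^*,b_1,u)=0,\qquad g(a_1,b_2,u)=0. \tag{3.3}$$

The first and last equalities exclude the non-increasing alternative of Condition 3.1(3) in context $(w,u)$. So $g(a,b_1,u)\le g(a^*,b_1,u)=0$ for every $a$. This is (2.2), with $a_2=a^*$ and $v=(w,u)$. $\square$

### 3.1 *Comparison with earlier proofs*

The journal version of the theorem is proved in an online supplement. We have not been able to consult that supplement, or the proofs of VanderWeele *and others* (2011). Our comparison is with the proof of Theorem 6.1 in Berzuini and Dawid (2010), which takes the following steps.

1. It introduces context-specific risks $R_{ijc}(u)$ and uses independence of $A$ and $B$ to write them as iterated integrals.
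2. It selects a context $u^*$ in which these risks satisfy (1.1).
3. From $R_{11c}(u^*)>R_{10c}(u^*)$, it selects a level of $A$, and then two levels of $B$ by separate arguments.
4. It repeats step 3 with the factors exchanged, obtaining three more levels.
5. It combines the resulting four values of $f$ by monotonicity.

That proof is elementary too, and we retain its final appeal to monotonicity. The saving is that steps 1–4 are replaced by the single expectation (3.2). No context-specific risks or iterated integrals are needed, and one selection replaces the successive choices of a context and six levels. The two alternatives of Condition 3.2(3) are also covered together, whereas step 1 uses independence.

The saving does not come from a difference between the two statements. The preprint assumes independence, and allows $\alpha$ to indicate any upper range of $A$, provided that a zero of $f$ at a level in that range persists at all higher levels. To cover this version, replace $a^*$ in (3.1) by a further independent draw $A_2$ from the distribution of $A$ given $\alpha=1$, $C=c$. We obtain (3.3) with a level $a_2>a_1$ in place of $a^*$. Then $g(a,b_1,u)=0$ for $a\le a_2$ by monotonicity, and for $a>a_2$ by the proviso.

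The stochastic theorem of Berzuini and Dawid (2016, arXiv version) is also proved by first selecting a context, after which four product inequalities are combined. It uses a different definition of interaction, and requires monotonicity in both factors and a positivity condition. It does not contain Theorem 3.1.

### 3.2 *The probability of interference*

For binary factors, the excess risk is known to bound the prevalence of interaction from below (VanderWeele *and others*, 2010). The coupling gives the corresponding bound here.

**COROLLARY 3.1** Under the assumptions of Theorem 3.1, let $\delta=R_{11c}-R_{10c}-R_{01c}$. There are fixed levels $a_1,b_1,b_2$ such that (2.2), with $a_2=a^*$ and $v=(w,U)$, holds with probability at least $\delta$ given $C=c$.

*Proof.* The contrast in (3.2) is an integer no greater than 1 and has mean $\delta$, so it equals 1 with probability at least $\delta$. Since $U$ is independent of $(A_1,B_1,B_2)$, this probability is an average of the probabilities obtained by fixing the three levels. At least one of these is $\delta$ or more. Whenever the contrast equals 1 we have (3.3), and hence (2.2). $\square$

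### 3.3 *Superadditivity*

After their theorem, Berzuini and Dawid (2013) remark that (1.2) may replace (1.1) when both effects are positive monotonic. For conditionally independent factors, this follows from the same draws.

**THEOREM 3.2** Assume Conditions 3.1 and 3.2, with $A\perp\!\!\!\perp B\mid(C,\sigma_{AB})$, and let $f$ be non-decreasing in both $a$ and $b$. If (1.2) holds in some stratum $C=c$, then $B$ interferes with $A$ in producing $Y=1$.

*Proof.* By independence, $A$ has the same distribution in cells 01 and 00, $B$ has the same distribution in cells 10 and 00, and $A$ and $B$ are independent in cell 00. So, in addition to (3.1), we have $(A_1,B_1,U)\sim\text{cell }00$. By (1.2), some realization, with $a_1<a^*$ and $b_1<b_2$, satisfies

$$g(a^*,b_2,u)-g(a_1,b_2,u)>g(a^*,b_1,u)-g(a_1,b_1,u).$$

The right-hand side is non-negative, so the left-hand side is 1 and the right-hand side is 0. Thus $g(a^*,b_2,u)=1$ and

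$$g(a^*,b_1,u)=g(a_1,b_1,u)\le g(a_1,b_2,u)=0.$$

This is (3.3), and (2.2) follows as before. $\square$

## 4. ILLUSTRATIVE EXAMPLE

In Theorem 3.2, independence cannot be replaced by the second alternative of Condition 3.2(3). Let $C$, $W$ and $U$ be empty, and let $(A,B)$ have the observational distribution in Table 1. Take $\alpha=A$, let $\beta$ indicate $B=2$, and let $Y$ be the indicator of $B\ge1$ in every regime.

Table 1. *Joint probabilities of the two factors*

| | $B=0$ | $B=1$ | $B=2$ |
|---|---|---|---|
| $A=0$ | 1/8 | 2/8 | 1/8 |
| $A=1$ | 2/8 | 1/8 | 1/8 |

Conditions 3.1 and 3.2 hold, since $\beta=1$ corresponds to a single value of $B$, and $f$ is non-decreasing in both factors. Omitting the subscript $c$, we have $R_{11}=R_{01}=1$, $R_{10}=1/3$ and $R_{00}=2/3$, so that

$$R_{11}-R_{10}-R_{01}+R_{00}=1/3>0.$$

Yet $A$ has no effect on $Y$, so there is no interference. The excess risk is $-1/3$, in agreement with Theorem 3.1.

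The remark on superadditivity in Berzuini and Dawid (2013) should therefore be read without the single-value exemption. The analysis in their § 5.2 appears to invoke that exemption, in which case it needs a further assumption. Their Theorem 4.1 is unaffected.

## 5. DISCUSSION

The proof of Theorem 3.1 shows what each assumption is for. The causal conditions, together with dichotomization at $a^*$, allow the three risks to be computed from one shared context. Determinism turns a positive contrast into the pattern (3.3). Monotonicity is needed only at the end, to extend a zero at $a^*$ to all levels of $A$.

In particular, Condition 3.2(3) enters only through the equality of the distributions of $B$ in cells 01 and 11. Theorem 3.1 and Corollary 3.1 therefore remain true when it is weakened to the observational property

$$B\perp\!\!\!\perp\alpha\mid(\beta=1,\ C=c).$$

This property includes both of the original alternatives, and it can be examined in the data whenever $B$ is recorded before dichotomization. As § 4 shows, it is not enough for superadditivity, which also involves the fourth cell.

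## REFERENCES

BERZUINI, C. AND DAWID, A. P. (2010). Deep determinism and the assessment of mechanistic interaction between categorical and continuous variables. arXiv:1012.2340.

BERZUINI, C. AND DAWID, A. P. (2013). Deep determinism and the assessment of mechanistic interaction. *Biostatistics* **14**, 502–513.

BERZUINI, C. AND DAWID, A. P. (2016). Stochastic mechanistic interaction. *Biometrika* **103**, 89–102. Preprint version: arXiv:1311.6756.

DAWID, A. P. (2002). Influence diagrams for causal modelling and inference. *International Statistical Review* **70**, 161–189.

LINDVALL, T. (1992). *Lectures on the Coupling Method*. New York: Wiley.

RAMSAHAI, R. R. (2013). Probabilistic causality and detecting collections of interdependence patterns. *Journal of the Royal Statistical Society, Series B* **75**, 705–723.

ROTHMAN, K. J. (1976). Causes. *American Journal of Epidemiology* **104**, 587–592.

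VANDERWEELE, T. J. (2010). Sufficient cause interactions for categorical and ordinal exposures with three levels. *Biometrika* **97**, 647–659.

VANDERWEELE, T. J., CHEN, Y. AND AHSAN, H. (2011). Inference for causal interactions for continuous exposures under dichotomization. *Biometrics* **67**, 1414–1421.

VANDERWEELE, T. J. AND RICHARDSON, T. S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Annals of Statistics* **40**, 2128–2161.

VANDERWEELE, T. J. AND ROBINS, J. M. (2008). Empirical and counterfactual conditions for sufficient cause interactions. *Biometrika* **95**, 49–61.

VANDERWEELE, T. J., VANSTEELANDT, S. AND ROBINS, J. M. (2010). Marginal structural models for sufficient cause interactions. *American Journal of Epidemiology* **171**, 506–514.
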